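# A Converse to Online-to-Nonconvex Conversion: The Price of Geometry in Nonsmooth Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon with finite Newton–Schulz finds stationary points of nonsmooth objectives by smoothing the nuclear norm, which gives it low regret as an online learner. We ask whether the cost of such a smoothing constrains every algorithm, including randomized algorithms with exact values and gradients.

When steps and gradients are measured in any two unitarily invariant norms, we determine the oracle complexity of $(\rho,\varepsilon)$-stationarity for small $\varepsilon$ and sufficiently wide matrices. The bounds match up to constants and a change of accuracy by a factor polylogarithmic in the number of rows. In this regime, the Muon variant of Li and Tsuchiya is minimax optimal up to constants under every Schatten bound on the gradients.

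For an arbitrary norm and symmetric convex gradient set, we prove a polynomial converse. At fixed small accuracy and initial gap $4\rho$, the existence of a $Q$-query algorithm implies that an online learner attains comparable average regret within $\widetilde O(Q^3)$ rounds. The exponent three is optimal: we construct geometries in which stationarity takes $\widetilde O(h^{1/3})$ queries while online learning takes more than $h$ rounds.

## 1 Introduction

Muon (Jordan et al., 2024) trains a weight matrix by averaging its gradients and approximately orthogonalizing the average. It belongs to a family of optimizers designed by choosing a norm for the update (Bernstein and Newhouse, 2024). For Muon this is the operator norm. On a smooth objective with exact gradients, the choice has no hidden cost: steepest descent has a dimension-free guarantee in every norm.

The theory for nonsmooth objectives looks different. It rests on the online-to-nonconvex conversion (O2NC) of Cutkosky et al. (2023), which requires a learner with low regret over the unit ball. Jiang et al. (2026) build such learners by smoothing the nuclear norm, and Li and Tsuchiya (2026) show that a finite Newton–Schulz iteration is itself a suitable smoothing. Their bound for matrices with $r$ rows contains a factor $r$ even when the gradients are exact.

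Li and Tsuchiya also show that no spectral map in their class escapes the tradeoff between approximating the polar factor and remaining stable. That statement concerns one family of methods. A general optimizer can compare function values, discard a step, or probe distant points, and its gradients come from a fixed function. This raises the following question:

> *Is the cost of smoothing the dual norm a limitation of online learners only, or of every algorithm that finds stationary points?*

### 1.1 Contributions of this paper

Let $\mathsf N(\varepsilon)$ be the online horizon defined in Section 2.2. Up to a factor two in the accuracy, it is the number of rounds needed for average regret $\varepsilon$ in the given geometry. With initial gap $\Delta\ge\rho\varepsilon$, smoothed momentum finds a $(\rho,\varepsilon)$-stationary point from $O\big(\mathsf N(c\varepsilon)\Delta/(\rho\varepsilon)\big)$ bounded stochastic gradients. We determine how much better an arbitrary algorithm can do.

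**Theorem 1.1 (Informal version of Theorems 4.1, 5.1 and 6.1).**

1. *Suppose that steps and gradients are measured in unitarily invariant norms on $\mathbb R^{r\times n}$, with $\varepsilon$ small and $n$ large. Then the bound above is optimal, even with exact values and gradients, up to constants and a factor $\log^{5/2}(2r)$ in the accuracy.*
2. *In every geometry with Lipschitz constant at most one, if $Q$ exact queries suffice for $\Delta=4\rho$ and $\varepsilon\le1/64$, then $\mathsf N(64\varepsilon)=\widetilde O((Q+1)^3\varepsilon^{-4})$.*
3. *For every fixed $\varepsilon<1/128$, the exponent three in part 2 cannot be lowered.*

Part 1 has two consequences without logarithmic losses, in the same regime. For objectives that are $\Gamma$-Lipschitz in the operator norm, the complexity is
$$\Theta\big(r\Gamma^2\Delta/(\rho\varepsilon^3)\big),$$
and Muon with finite Newton–Schulz attains it. Thus nonsmoothness forces a factor of the rank even without noise. In Schatten-$p$ geometry with $2\le p<\infty$, the optimal dimension-free rate is $\Theta_p(\Gamma^p\Delta/(\rho\varepsilon^{p+1}))$.

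Part 2 implies that dimension-free guarantees exist in a Banach space exactly when it is superreflexive. Part 3 shows that worst-case regret can overestimate the complexity polynomially.

**Technical contributions.** For part 1, we build a chain of about $\Delta/(\rho\varepsilon)$ phases and guard each phase by the median of many hidden linear forms. A query exposes at most one form, and the median barely moves until half of them are known. Clipping the median to a short moving interval preserves a common descent direction throughout a ball of radius $\rho$.

For part 2, we average the gradients of an online adversary over blocks of rounds. Martingale concentration then hides future blocks, without any symmetry or orthogonality in the space.

For part 3, we combine an online learner that resolves a tree at a coarse scale with greedy steps that handle the fine scale.

### 1.2 Related work

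**Lower bounds for stationarity.** Zhang et al. (2020) obtained the Euclidean rate $\rho^{-1}\varepsilon^{-3}$ up to a logarithm. Cutkosky et al. (2023) proved it optimal with noise, and Kornowski (2026) established its optimality for first-order oracles. We claim no novelty for the Euclidean case of Theorem 4.1. A Euclidean subspace also accounts for the case of Frobenius-bounded gradients, but that reduction loses the factor $r$ for nuclear-bounded gradients.

Hübler et al. (2026) and Zhang and Lin (2026) prove rank-dependent lower bounds for smooth objectives with noise. Lai et al. (2026) prove one for convex minimization in the operator norm. Chains of hidden directions appear in Carmon et al. (2020).

**Online learning and geometry.** The links between martingale inequalities, smooth potentials and regret are due to Pisier (1975), Srebro et al. (2011) and Rakhlin et al. (2012, 2015). Section 3 adapts these ideas to the momentum analysis of Li and Tsuchiya. For offline convex optimization, Srebro and Sridharan (2012) give lower bounds through the classical fat-shattering dimension. Our converse uses the sequential dimension, which can be arbitrarily larger.

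**Parallel optimization.** Staggered maxima and a cube root occur in Nemirovski's (1994) lower bound on parallel convex optimization in $\ell_\infty$. Chakrabarty et al. (2023) match that exponent. Our bounds concern the total number of queries. The algorithm in Section 6 uses randomized smoothing (Duchi et al., 2012), exponential step scaling (Zhang and Cutkosky, 2024), and an expert construction in the style of Ben-David et al. (2009).

## 2 Optimization setting and the online horizon

**Notation.** A *geometry* consists of a finite-dimensional space $E$, a norm $\|\cdot\|$ with dual $\|\cdot\|_\star$, and a compact symmetric convex set $\mathcal G\subset E^*$. We write $\|\cdot\|_{S_p}$ for a Schatten norm and $\|\cdot\|_{(b)}$ for the sum of the $b$ largest singular values. The letters $c,C$ denote positive absolute constants. To *mollify at radius $s$* is to convolve with a smooth probability density supported in the ball of radius $s$.

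### 2.1 Objective and stationarity

**Assumption 2.1.** The objective $\mathcal L:E\to\mathbb R$ is continuously differentiable, $\nabla\mathcal L(W)\in\mathcal G$ for all $W$, and $\mathcal L(0)-\inf\mathcal L\le\Delta$.

We use the criterion of Jiang et al. (2026) in a general norm.

**Definition 2.2.** Let
$$\|\nabla\mathcal L(W)\|_\star^{[\rho]}:=\inf\big\{\|\mathbb E\nabla\mathcal L(W')\|_\star:\ \mathbb EW'=W,\ \mathbb E\|W'-W\|\le\rho\big\},$$
where $W'$ ranges over bounded random points. The point $W$ is *$(\rho,\varepsilon)$-stationary* if this quantity is at most $\varepsilon$.

By Carathéodory's theorem, requiring finite support gives the same value. Our lower bounds never use the condition $\mathbb EW'=W$, so they also apply to Goldstein stationarity.

An *exact oracle* returns $(\mathcal L(W),\nabla\mathcal L(W))$. A *stochastic oracle* uses fresh randomness to return $G\in\mathcal G$ with mean $\nabla\mathcal L(W)$.

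Let $Q_{\rm ex}(\varepsilon)$ and $Q_{\rm st}(\varepsilon)$ be the least numbers of queries with which a randomized algorithm guarantees $\mathbb E\|\nabla\mathcal L(\widehat W)\|_\star^{[\rho]}\le\varepsilon$ under Assumption 2.1 in the two models. Both depend on $\Delta$ and $\rho$, and $Q_{\rm ex}\le Q_{\rm st}$. Queries and outputs may lie anywhere in $E$. Computation between queries is free.

### 2.2 The online horizon

Let $\omega_1,\omega_2,\ldots$ be independent uniform signs. A *$\mathcal G$-valued tree* is a sequence $g_t=g_t(\omega_1,\ldots,\omega_{t-1})\in\mathcal G$. Define
$$V(N):=\sup_{\text{trees}}\mathbb E\Big\|\frac1N\sum_{t=1}^N\omega_tg_t\Big\|_\star,\qquad \mathsf N(\varepsilon):=\min\{N\ge1:V(N)\le\varepsilon\}.$$
The minimax average regret of $N$ rounds of online linear optimization over the unit ball, with losses in $\mathcal G$, lies between $V(N)$ and $2V(N)$ (Rakhlin et al., 2015).

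## 3 Smoothed momentum in a general geometry

This section proves the upper bound against which we compare all algorithms.

**Definition 3.1.** A *$(\gamma,N)$-smoothing* is an even convex function $\Phi:E^*\to\mathbb R$ such that
$$\|M\|_\star\le\Phi(M)\le\|M\|_\star+\gamma,\qquad \Phi(M+g/N)\le\Phi(M)+\frac{\langle g,p\rangle+\gamma}{N}\tag{1}$$
for all $M$, all $g\in2\mathcal G$ and all $p\in\partial\Phi(M)$.

The two conditions bound the penalty and stability terms of Li and Tsuchiya. The first implies $\|p\|\le1$.

**Lemma 3.2.** *A $(4V(N),N)$-smoothing exists for every $N$. Conversely, if a $(\gamma,N)$-smoothing exists, then $V(N)\le\gamma$.*

*Proof.* For $0\le k\le N$, set
$$\Phi_k(M):=\sup_{\text{trees}}\mathbb E\Big\|M+\frac2N\sum_{t\le k}\omega_tg_t\Big\|_\star,\qquad \Phi:=\frac1N\sum_{k=0}^{N-1}\Phi_k.$$
Each $\Phi_k$ is even and convex and lies between $\|\cdot\|_\star$ and $\|\cdot\|_\star+2V(N)$. Joining two trees at a new root shows that, for $g\in2\mathcal G$,
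$$\Phi_k(M+g/N)+\Phi_k(M-g/N)\le2\Phi_{k+1}(M).$$
Averaging over $k$ gives
$$\Phi(M+g/N)+\Phi(M-g/N)\le2\Phi(M)+4V(N)/N.$$
The subgradient inequality at $M-g/N$ now yields (1).

For the converse, apply (1) to the increments $2\omega_tg_t$ and take expectations. This gives $2V(N)\le\Phi(0)+\gamma\le2\gamma$. ∎

*Smoothed momentum* starts from $W_0=0$ and $M_0=0$, sets $\beta=1-1/N$ and $D=\rho/(4N)$, and repeats
$$W_t=W_{t-1}-Dp_t,\qquad M_t=\beta M_{t-1}+G_t/N.$$
Here $p_t$ is the element of $\partial\Phi(M_{t-1})$ of least Euclidean norm. The gradient $G_t$ is queried at a uniform point $\widetilde W_t$ of the segment $[W_{t-1},W_t]$. The method draws $\tau$ uniformly from $\{N,\ldots,T-1\}$ and outputs the average $\widehat W$ of $(\widetilde W_s)_{s\le\tau}$ with weights proportional to $\beta^{\tau-s}$.

**Theorem 3.3.** *Under Assumption 2.1, with a stochastic oracle, a $(\gamma,N)$-smoothing and $T\ge2N$,*
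$$\mathbb E\|\nabla\mathcal L(\widehat W)\|_\star^{[\rho]}\le\frac{16N\Delta}{\rho T}+12\gamma.$$
*Consequently, $Q_{\rm st}(\varepsilon)\le C\,\mathsf N(\varepsilon/96)\big(1+\Delta/(\rho\varepsilon)\big)$.*

*Proof.* Convexity gives
$$\langle M_{t-1},p_t\rangle\ge\Phi(M_{t-1})-\Phi(0)\ge\|M_{t-1}\|_\star-\gamma.$$
Since $G_t-M_{t-1}\in2\mathcal G$, condition (1) implies
$$\langle G_t,p_t\rangle\ge\|M_{t-1}\|_\star-2\gamma+N\big(\Phi(M_t)-\Phi(M_{t-1})\big).$$
Integrating along the segments gives $D\sum_t\mathbb E\langle G_t,p_t\rangle=\mathcal L(0)-\mathbb E\mathcal L(W_T)\le\Delta$. As $\Phi$ is minimized at zero,
$$\frac1T\sum_{t<T}\mathbb E\|M_t\|_\star\le\frac\Delta{DT}+2\gamma.$$

Let $\xi_0=0$ and $\xi_t=\beta\xi_{t-1}+(G_t-\nabla\mathcal L(\widetilde W_t))/N$. Condition (1) and convexity give
$$\mathbb E\Phi(\xi_t)\le\beta\,\mathbb E\Phi(\xi_{t-1})+2\gamma/N,$$
so $\mathbb E\|\xi_t\|_\star\le2\gamma$.

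Consecutive query points are within $2D$ of each other, and the mean age $\tau-s$ under the output weights is at most $N$. The mean distance of the query points from $\widehat W$ is therefore at most $4DN=\rho$. Their mean gradient is $(M_\tau-\xi_\tau)/(1-\beta^\tau)$, where $1-\beta^\tau\ge1/2$. Since $\tau$ has at least $T/2$ possible values, the first claim follows. Lemma 3.2 gives the second. ∎

## 4 Minimax complexity in matrix geometries

Let $E=\mathbb R^{r\times n}$ with $r\le n$. Let $\|\cdot\|$ and $\|\cdot\|_{\mathcal G}$ be unitarily invariant norms, given by fixed symmetric norms of the $r$ singular values. Let $\mathcal G$ be the unit ball of the second. The potential in Lemma 3.2 is then unitarily invariant, so smoothed momentum acts on the singular values of $M_t$.

Write $\phi(b)$ and $\psi(b)$ for the values of $\|\cdot\|$ and $\|\cdot\|_{\mathcal G}$ on a partial isometry of rank $b$. Define
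$$V_0(N):=\max_{1\le a\le b\le r}\frac{\min\{a,\sqrt{ab/N}\}}{\psi(a)\phi(b)},\qquad \mathsf N_0(\varepsilon):=\min\{N\ge1:V_0(N)\le\varepsilon\},$$
and let $\Lambda:=V_0(1)=\max_s s/(\psi(s)\phi(s))$.

**Theorem 4.1.** *Suppose that $0<\varepsilon\le c\min\{\Lambda,\ \Delta/\rho,\ \rho\Lambda^2/\Delta\}$. Then*
$$c\,\frac{\Delta}{\rho\varepsilon}\,\mathsf N_0(600\varepsilon)\ \le\ Q_{\rm ex}(\varepsilon)\ \le\ Q_{\rm st}(\varepsilon)\ \le\ C\,\frac{\Delta}{\rho\varepsilon}\,\mathsf N_0\Big(\frac{c\,\varepsilon}{\log^{5/2}(2r)}\Big).$$
*The upper bound holds for every $n\ge r$. The lower bound holds once $n$ exceeds a fixed polynomial in $r$, $\Delta/(\rho\varepsilon)$ and $\mathsf N_0(600\varepsilon)$.*

In the next two corollaries, assume that $\varepsilon\le c\min\{\Gamma,\Delta/\rho,\rho\Gamma^2/\Delta\}$ and that $n$ is as large as Theorem 4.1 requires.

**Corollary 4.2 (Muon).** *Measure steps in the operator norm, and let $\mathcal G=\{G:\|G\|_{S_q}\le\Gamma\}$ with $1\le q\le\infty$. Put $\Gamma_{\rm F}=\Gamma r^{(1/2-1/q)_+}$. Then both $Q_{\rm ex}(\varepsilon)$ and $Q_{\rm st}(\varepsilon)$ are*
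$$\Theta\Big(\frac{r\,\Gamma_{\rm F}^2\,\Delta}{\rho\,\varepsilon^3}\Big).$$
*The rate is attained by Muon with finite Newton–Schulz and fixed normalization inside discounted O2NC.*

*Proof.* Li and Tsuchiya (2026) prove that this method uses $O\big(r\Gamma_{\rm F}^2(\Delta\rho^{-1}\varepsilon^{-3}+\varepsilon^{-2})\big)$ unbiased gradients of Frobenius norm at most $\Gamma_{\rm F}$. The first term dominates in our regime.

For the lower bound, note that $\Lambda\ge\Gamma$. If $q\ge2$, take $a=b=r$ in $V_0$. If $q\le2$, take $a=1$ and $b=r$. Both choices give $V_0(N)\ge\Gamma_{\rm F}\sqrt{r/N}$ for $N\ge r$. ∎

**Corollary 4.3 (Schatten geometry).** *Measure steps in $S_p$ with $2\le p<\infty$, and let $\mathcal G$ be the dual ball of radius $\Gamma$. Then both complexities are*
$$\Theta_p\Big(\frac{\Delta}{\rho\varepsilon}\min\Big\{\frac{\Gamma^p}{\varepsilon^p},\ \frac{r^{1-2/p}\,\Gamma^2}{\varepsilon^2}\Big\}\Big).$$

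*Proof.* Taking $a=1$ and $b=\min\{r,N\}$ gives $V_0(N)\ge\Gamma\min\{r,N\}^{1/2-1/p}/\sqrt N$.

The same expression bounds $V(N)$ from above. Comparison with the Frobenius norm gives $V(N)\le\Gamma r^{1/2-1/p}/\sqrt N$. For $q=p/(p-1)$, the Clarkson–McCarthy inequality
$$\|A+B\|_{S_q}^q+\|A-B\|_{S_q}^q\le2\|A\|_{S_q}^q+2\|B\|_{S_q}^q$$
gives $V(N)\le\Gamma N^{-1/p}$. Apply Theorems 3.3 and 4.1. ∎

### 4.1 Proof of the upper bound

By Theorem 3.3, it suffices to prove $V(N)\le C\log^{5/2}(2r)V_0(N)$.

Split a matrix of $\mathcal G$ according to the indices of its singular values, using the ranges $[a,2a)$ with $a\le r$ a power of two. The corresponding piece has rank at most $a$ and operator norm at most $1/\psi(a)$. The same splitting in the step norm gives
$$\|M\|_\star\le\sum_b\|M\|_{(b)}/\phi(b),$$
where $b\le r$ ranges over powers of two. There are $O(\log^2(2r))$ pairs $(a,b)$.

Fix one pair, and let $A=N^{-1}\sum_t\omega_tg_t$ for a tree of matrices with rank at most $a$ and operator norm at most one.

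If $a\le b$, the nuclear and Frobenius norms give $\mathbb E\|A\|_{(b)}\le\min\{a,\sqrt{ab/N}\}$. This pair contributes at most $V_0(N)$.

If $a>b$, we use the martingale inequality
$$\mathbb E\Big\|\sum_t\omega_tg_t\Big\|_{S_p}^2\le(p-1)\sum_t\mathbb E\|g_t\|_{S_p}^2\qquad(p\ge2),$$
which follows from the uniform smoothness inequality of Ball et al. (1994). Taking $p=2+\log r$ gives $\mathbb E\|A\|_{(b)}\le Cb\sqrt{\log(2r)/N}$. Since $\psi(a)\ge\psi(b)$, this pair contributes at most $C\sqrt{\log(2r)}\,V_0(N)$. Summing over the pairs proves the claim. ∎

### 4.2 A chain guarded by medians

We first construct the hard function in coordinates that do not involve the two norms.

**Lemma 4.4.** *Let $P,k,m\ge1$ be integers and $L=km$. For some $d$ polynomial in $P$ and $L$, there is a random smooth function $f(y,z)$ of $y\in\mathbb R^{Pd}$ and $z=(z^1,\ldots,z^k)\in(\mathbb R^{Pmd})^k$ with the following properties. Write $|z|=\max_g\|z^g\|_2$.*

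*(i) Always $f(0)-\inf f\le16P$, $\ \|\nabla_yf\|_2\le60\sqrt P$, and $\sum_g\|\nabla_{z^g}f\|_2\le1$.*

*(ii) Suppose that an algorithm makes fewer than $PL/2$ exact queries. With probability at least $1/2$, its output $(y,z)$ admits a direction $(\dot y,\dot z)$ with $\|\dot y\|_2+|\dot z|/\sqrt m\le13$ such that*
$$\mathbb E\langle\nabla f(y',z'),(\dot y,\dot z)\rangle\le-1/6$$
*for every random point satisfying $\mathbb E\|y'-y\|_2\le5\cdot10^{-5}$ and $\mathbb E|z'-z|\le L/2$.*

*Proof.* **Construction.** Split $y$ into blocks $y_j\in\mathbb R^d$ and $z$ into blocks $z_{j,t}\in\mathbb R^d$, where $j\in[P]$ and $t\in[L]$. Each group $z^g$ contains $m$ blocks for each $j$. Draw independent unit vectors $u_j$ and $u_{j,t}$ uniformly from $\{\pm d^{-1/2}\}^d$. Set
$$\delta=\frac1{20L},\qquad R_0=10^4L^2,\qquad R=10^6L^3.$$
Let $\Pi$ be the projection onto the Euclidean ball of radius 3, and define:

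- $\alpha_j=\langle u_j,\Pi y_j\rangle$;
- $\mu_j$, the $\lceil L/2\rceil$-th smallest of the numbers $\langle u_{j,t},z_{j,t}\rangle+t\delta$ for $t\in[L]$;
- $\theta_j$, the projection of $\mu_j$ onto $[\alpha_j-0.1,\ \alpha_j+0.1]$.

Put
$$H_j=-16j+20\sum_{i<j}(1-\alpha_i)_++(1-\theta_j)_+,$$
$$f_0=40\sum_{j=1}^P(\|y_j\|_2-2)_++\max\Big\{\min_{j\in[P]}H_j,\ \ |z|-R-16P\Big\}.$$
We call the second argument of the maximum the *wall*. Let $f$ be $f_0$ mollified at Euclidean radius $10^{-5}\delta$.

We have $-16P\le\min_jH_j\le H_1<0$ everywhere. Hence $f_0\ge-16P$, and $f_0<0$ near the origin. The maximum is 20-Lipschitz in each $y_j$ and 1-Lipschitz in $z$ for $|\cdot|$. These facts prove (i).

**Each phase takes $\lceil L/2\rceil$ queries.** Consider an auxiliary run in which the hidden vectors are revealed gradually. Divide the queries into consecutive phases of length $\lceil L/2\rceil$. For a query in phase $j$, proceed as follows.

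1. Compute the value $\hat\mu$ of $\mu_j$ with all unrevealed vectors replaced by zero.
2. Reveal one unrevealed $u_{j,t}$ whose offset $t\delta$ is nearest to $\hat\mu$.
3. Answer using the function in which the remaining unrevealed vectors are replaced by zero.

At the end of phase $j$, reveal $u_j$ and all the $u_{j,t}$.

Every choice depends only on the algorithm's seed and the vectors already revealed. The unrevealed vectors therefore stay independent and uniform.

Let $\eta=\delta/(16(R+16P+1))$. Let $\mathcal E$ be the event that $|\langle u,w\rangle|\le\eta\|w\|_2$ whenever $w$ is a block of a query or of the output and its vector $u$ was unrevealed when that point was chosen. By Hoeffding's inequality, $\mathbb P(\mathcal E)\ge1/2$ for $d=\lceil C\eta^{-2}\log(2PL)\rceil$.

We show that on $\mathcal E$ the true and auxiliary versions of $f_0$ agree within Euclidean distance $\delta/16$ of each query. If $|z|>R+16P+1$, the wall is active in both, so they agree.

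Otherwise, every inner product involving a vector unrevealed before the query has absolute value at most $\delta/8$ throughout this neighborhood, in both versions. Fewer than $\lceil L/2\rceil$ entries of the current median were revealed before the query. Thus $\mu_j$ lies between the smallest and largest unrevealed entries, and
$$|\mu_j-\alpha_j|\le L\delta+\delta/4<0.1.$$
It follows that $\theta_j=\mu_j$. For $i\ge j$, we also have
$$H_{i+1}-H_i\ge-16+19.8-1.2>0.$$
Only $H_1,\ldots,H_j$ matter, and they involve unrevealed vectors only through $\mu_j$.

Each entry of this median is within $\delta/8$ of its value in the computation of $\hat\mu$, so $|\mu_j-\hat\mu|\le\delta/8$. After step 2, every unrevealed offset is at least $\delta/2$ from $\hat\mu$. The corresponding entry stays strictly on one side of the median, and on the same side in both versions. The two medians are therefore equal.

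By induction, the true and auxiliary runs coincide on $\mathcal E$. The output is chosen before $u_P$ is revealed, so it satisfies $\alpha_P\le3\eta<2/3$.

**A common descent direction.** Fix a point $(y,z)$ with $\alpha_P<2/3$. We construct a direction along which the one-sided derivative of $f_0$ at $(y',z')$ is at most
$$\begin{cases}-1/3&\text{if }\|y'-y\|_2\le1/6\text{ and }|z'-z|\le R_0,\\ 211&\text{if }|z'-z|\le R_0,\\ 219L&\text{always.}\end{cases}\tag{2}$$
We use that the one-sided derivative of a maximum, minimum or order statistic equals that of one of its active arguments.

Suppose first that $\|y_j\|_2\ge5/2$ for some $j$. Take $\dot y_j=-y_j/\|y_j\|_2$ and all other components zero. If $\|y'-y\|_2\le1/6$, the derivative is at most $-40\cdot\frac78+20$. It is always at most 60. Thus (2) holds.

Now suppose that all $\|y_i\|_2<5/2$, and let $j$ be the first index with $\alpha_j<2/3$. Let $U$ have the blocks $u_{j,t}$ in phase $j$ and zeros elsewhere, so that $|U|=\sqrt m$. Take $\dot y_i=0$ for $i\ne j$, and
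$$\dot y_j=u_j-y_j,\qquad \dot z=U-\kappa z,\qquad \kappa=\frac{8\sqrt m}{\max\{|z|,R\}}.$$
Then $\|\dot y\|_2\le7/2$ and $|\dot z|\le9\sqrt m$. This gives the norm bound in (ii) and the last line of (2).

Assume $|z'-z|\le R_0$. If the wall is active at $(y',z')$, then $|z'|\ge R$, and its derivative is at most
$$\sqrt m-\kappa(|z'|-R_0)\le-3\sqrt m.$$
If $\theta_i=\mu_i$ there, every active entry satisfies $|\langle u_{i,t},z'_{i,t}\rangle|\le4$. The derivative of $\mu_i$ then differs from $\mathbf 1\{i=j\}$ by at most $\kappa(4+R_0)\le1/2$. Together with the Lipschitz bound in $y_j$, these observations give the second line of (2).

Assume in addition that $\|y'-y\|_2\le1/6$. The projection $\Pi$ is then inactive. The derivative of $\alpha_j$ exceeds $1/3$, and that of every other $\alpha_i$ is zero. At $(y',z')$ we have $\alpha_j<5/6$ and $\theta_j<1$. We check each term.

- For $i<j$, we have $\alpha_i\ge1/2$. Hence $H_{i+1}-H_i\le-16+10+4.1<0$, so $H_i$ is inactive.
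- The derivative of $H_j$ is at most $-1/3$.
- For $i>j$, the derivative of $H_i$ is at most $-20/3+1/2$.
- If $\|y_j'\|_2\ge2$, the derivative of $\|y'_j\|_2$ is at most $1-\|y'_j\|_2+1/6<0$.

This proves the first line of (2).

Finally, add the mollifying displacement to the random point in (ii). The resulting point satisfies $\mathbb E\|y'-y\|_2\le10^{-4}$ and $\mathbb E|z'-z|\le L$. By Markov's inequality and (2), the mean derivative is at most
$$-\frac13+212\cdot6\cdot10^{-4}+\frac{220L^2}{R_0}<-\frac16.\qquad∎$$

### 4.3 Proof of the lower bound

Let $N=\mathsf N_0(600\varepsilon)-1$, which is at least one because $600\varepsilon<\Lambda$. Choose $(a,b)$ attaining $V_0(N)>600\varepsilon$. Since $\phi$ is nondecreasing, we may assume $b\le Na$. Choose $s$ attaining $\Lambda$, and set
$$k=\lfloor b/a\rfloor,\quad m=\lfloor N/k\rfloor,\quad \lambda=200\varepsilon,\quad \varrho=2\cdot10^4\rho,\quad P=\Big\lfloor\frac{\Delta}{16\lambda\varrho}\Big\rfloor.$$
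Then $P\ge1$, $L=km\ge N/2$ and $m\le2Na/b$.

Place the following matrices on disjoint sets of columns, padding with zeros:
$$J_0y=I_s\otimes y^\top,\qquad Jz=\operatorname{blockdiag}_{g\in[k]}\big(I_a\otimes(z^g)^\top\big).$$
They fit if $n\ge rPd(L+1)$. Their adjoints satisfy $J_0^*J_0=sI$, $J^*J=aI$ and $J_0^*J=0$. Define
$$y(W)=\frac{\phi(s)}{s\varrho}J_0^*W,\qquad z(W)=\frac{\sqrt m\,\phi(b)}{a\varrho}J^*W,\qquad \mathcal L(W)=\lambda\varrho\,f(y(W),z(W)).$$

The initial gap is at most $16P\lambda\varrho\le\Delta$. Moreover, $\|J_0y\|_{\mathcal G}=\psi(s)\|y\|_2$ and $\|Jz\|_{\mathcal G}\le\psi(a)\sum_g\|z^g\|_2$. Lemma 4.4(i) therefore gives
$$\|\nabla\mathcal L\|_{\mathcal G}\le\frac{60\lambda\sqrt P}{\Lambda}+\frac{\lambda\sqrt m\,\phi(b)\psi(a)}a\le\frac{3}{2\Lambda}\sqrt{\frac{\varepsilon\Delta}{\rho}}+\frac{\sqrt2\,\lambda}{V_0(N)}\le1.$$
Thus Assumption 2.1 holds.

Averaging the top $i$ singular values shows that $\|W\|_{(i)}\le i\|W\|/\phi(i)$. In particular, $\phi(b)/\phi(a)\le b/a\le2k$. It follows that
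$$\|y(W)\|_2\le\|W\|/\varrho,\qquad |z(W)|\le2k\sqrt m\,\|W\|/\varrho.$$
Every random point within mean distance $\rho$ of the output consequently meets the conditions of Lemma 4.4(ii).

The direction supplied by that lemma is the image of
$$\dot W=\varrho\Big(\frac{J_0\dot y}{\phi(s)}+\frac{J\dot z}{\sqrt m\,\phi(b)}\Big).$$
Since $ka\le b$, we have $\|\dot W\|\le13\varrho$.

Each query to $\mathcal L$ can be answered by one query to $f$. After fewer than $PL/2$ queries, the output therefore has stationarity measure at least $\lambda/78$ with probability at least $1/2$. Its expected measure exceeds $\varepsilon$, and so the same is true for some fixed choice of the hidden vectors. Since $PL/2\ge c\,\mathsf N_0(600\varepsilon)\Delta/(\rho\varepsilon)$, Theorem 4.1 follows. ∎

## 5 Beyond matrix norms: a converse in every geometry

The preceding construction needs many orthogonal hidden directions. We now obtain hidden directions from the online adversary alone.

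**Theorem 5.1.** *Suppose that $\|g\|_\star\le1$ on $\mathcal G$, and let $0<\varepsilon\le1/64$. Suppose that a randomized algorithm with $Q$ exact queries attains expected stationarity measure at most $\varepsilon$ on every convex objective satisfying Assumption 2.1 with $\Delta=4\rho$. Then*
$$\mathsf N(64\varepsilon)\le C\,\frac{(Q+1)^3}{\varepsilon^4}\log^2\frac{Q+1}{\varepsilon}.$$

By Lemma 3.2, any such algorithm implies that the dual norm has a $(256\varepsilon,N)$-smoothing with $N$ at most this bound. Theorem 3.3 then gives a momentum method with accuracy $C\varepsilon$ for nonconvex objectives and stochastic gradients.

*Proof.* Put $\gamma=32\varepsilon$. A tree is *$\gamma$-shattered* if there are thresholds $s_t(\omega_1,\ldots,\omega_{t-1})\in[-1,1]$ such that every sign sequence has a point $x_\omega$ in the unit ball with
$$\omega_t\big(\langle g_t,x_\omega\rangle-s_t\big)\ge\gamma/2\qquad\text{for all }t.$$
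Let $\mathrm{fat}_\gamma$ be the largest depth of such a tree. Rakhlin et al. (2015) bound the sequential $\ell_\infty$ covering number at scale $\gamma$ and depth $N$ by $(2eN/\gamma)^{\mathrm{fat}_\gamma}$. Combined with the maximal inequality for finitely many bounded martingales, this gives
$$V(N)\le\gamma+\sqrt{\frac{2\,\mathrm{fat}_\gamma\log(2eN/\gamma)}N}.\tag{3}$$
Set
$$K=Q+1,\qquad \eta=\frac\gamma{16K},\qquad B=\big\lceil2\eta^{-2}\log(16K^2)\big\rceil.$$
We claim that $\mathrm{fat}_\gamma<KB$. The theorem then follows from (3).

Suppose that a tree of depth $KB$ is shattered. Draw $\omega$ uniformly and divide the rounds into $K$ blocks of length $B$. Let $\bar g_k$ and $\bar s_k$ be the averages of $\omega_tg_t$ and $\omega_ts_t$ over block $k$. With $\nu(x)=\max_{g\in\mathcal G}\langle g,x\rangle\le\|x\|$, define
$$F_k(x)=\langle\bar g_k,x\rangle+3\eta(K+1-k)\big(\nu(x)+\rho\big).$$
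Let $\mathcal L$ be $\frac12\max\{F_1,\ldots,F_K,-6\rho\}$ mollified at radius $\eta\rho/4$. Each $F_k$ is convex with subgradients in $2\mathcal G$. Thus $\mathcal L$ is convex and satisfies Assumption 2.1 with $\Delta=4\rho$.

In an auxiliary run, answer the $k$-th query $x_k$ after omitting $F_{k+1},\ldots,F_K$. Denote the output by $x_K$. Then $x_k$ depends only on the seed and the first $k-1$ blocks. By Azuma's inequality and a union bound, with probability at least $3/4$,
$$|\langle\bar g_l,x_k\rangle|\le\eta\,\nu(x_k)\quad(k\le l\le K),\qquad |\bar s_k|\le\eta\quad(k\le K).\tag{4}$$
Assume (4). For $l>k$,
$$F_k(x_k)-F_l(x_k)\ge3\eta\big(\nu(x_k)+\rho\big)-2\eta\,\nu(x_k)\ge3\eta\rho.$$
The omitted functions are inactive within distance $\eta\rho/2$ of $x_k$, so the true and auxiliary runs coincide. Also $F_K(x_K)\ge0$.

Every subgradient $g$ of every $F_k$ satisfies
$$\langle g,x_\omega\rangle\ge\gamma/2-\eta-3\eta K\ge\gamma/4.$$
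Hence $\langle\nabla\mathcal L,x_\omega\rangle\ge0$ everywhere. The constant $-6\rho$ is inactive at distance less than $3\rho$ from $x_K$. Thus $\langle\nabla\mathcal L,x_\omega\rangle\ge\gamma/8$ within distance $2\rho$.

By Markov's inequality, the output has stationarity measure at least $\gamma/16=2\varepsilon$. Its expected measure is at least $3\varepsilon/2$, which contradicts the guarantee for some fixed $\omega$. ∎

**Corollary 5.2.** *Let $X$ be a Banach space. Give each finite-dimensional subspace $E$ the inherited norm, let $\mathcal G$ be its dual unit ball, and take $\Delta=4\rho$. Then $\sup_EQ_{\rm ex}(\varepsilon)<\infty$ for every $\varepsilon>0$ if and only if $X$ is superreflexive. The same holds for $Q_{\rm st}$.*

*Proof.* By Theorems 3.3 and 5.1, either condition is equivalent to $\sup_E\mathsf N(\varepsilon)<\infty$ for all $\varepsilon$. Since $NV(N)$ is subadditive, this means that $\sup_EV(N)\to0$. By Hahn–Banach, the supremum equals the quantity $V(N)$ computed in $X^*$. It tends to zero exactly when $X^*$ is superreflexive (Pisier, 1975), and superreflexivity is self-dual. ∎

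## 6 The cubic loss is necessary

**Theorem 6.1.** *For every integer $h\ge2$ and every $0<\varepsilon\le1/2$, there is a geometry with $\|g\|_\star\le1$ on $\mathcal G$ such that $V(N)\ge1/2$ for all $N\le h$, while for all $\Delta,\rho>0$,*
$$Q_{\rm st}(\varepsilon)\le C\,\frac{h^{1/3}}{\varepsilon^4}\log^2\frac h\varepsilon\,\Big(1+\frac\Delta{\rho\varepsilon}\Big).$$

For fixed $\varepsilon<1/128$ and $\Delta=4\rho$, Theorem 5.1 shows that both complexities in this geometry are $\widetilde\Theta(h^{1/3})$. Since $\mathsf N(64\varepsilon)>h$, the exponent three in that theorem is optimal.

### 6.1 The geometry and an online learner

Index the coordinates by the non-root nodes of a complete binary tree of depth $h$. Let $\mathbf p_v$ be the indicator of the path to node $v$, with $\mathbf p_{\rm root}=0$. Put $\sigma=\varepsilon/10$ and
$$\|g\|_{\rm path}=\max_v|\langle g,\mathbf p_v\rangle|,\qquad \|g\|_\star=\max\{\|g\|_{\rm path},\ \sigma\|g\|_1\},\qquad \mathcal G=\{g:\|g\|_1\le1\}.$$
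Then $\|\mathbf p_v\|\le1$ and $\|x\|\le\|x\|_\infty/\sigma$.

Descend from the root, moving left when $\omega_t=1$ and right otherwise. Let $g_t$ be half the basis vector of the left child minus half that of the right child. Every $\omega_tg_t$ has inner product $1/2$ with the resulting path. Hence $V(N)\ge1/2$ for $N\le h$.

Let $B=\lceil h^{2/3}\rceil$. A *short segment* is a vector $\pm(\mathbf p_w-\mathbf p_u)$, where $w$ equals $u$ or descends from it by at most $B$ levels. The next lemma shows that learning is much faster if a short segment may be added after seeing each gradient.

**Lemma 6.2.** *For $G_t\in\mathcal G$, let $S_t$ maximize $\langle G_t,S\rangle$ over short segments. There is a deterministic learner that chooses $X_t$ in the unit ball from $G_1,\ldots,G_{t-1}$ and, for every sequence, satisfies*
$$\sum_{t=1}^N\langle G_t,X_t+S_t\rangle\ge\Big\|\sum_{t=1}^NG_t\Big\|_{\rm path}-\sigma N-\frac hB-\sqrt{2N\log Z},\qquad Z=2\Big(1+\frac N\sigma\Big)^{h/B}.$$

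*Proof.* Call a node *heavy* in round $t$ if its subtree has $|G_t|$-mass at least $\sigma$. Each level has at most $1/\sigma$ heavy nodes, which we list in a fixed order.

An expert consists of a sign and at most $h/B$ rounds, each labeled by an index at most $1/\sigma$. It keeps a node $u$, initially the root, and plays $\mathbf p_u$ times its sign. After a labeled round, it moves to the indicated heavy node at depth $\operatorname{depth}(u)+B$, if that node exists. There are at most $Z$ experts. Their exponentially weighted average has regret at most $\sqrt{2N\log Z}$.

Fix a node $v$ and a sign. One expert with that sign stays on the path to $v$ and advances exactly when the node $B$ levels further along this path exists and is heavy. It advances at most $h/B$ times. In each such round, its gain falls short of the signed path's gain by at most one, and $\langle G_t,S_t\rangle\ge0$.

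In any other round, $\mathbf p_v-\mathbf p_u$ is a short segment plus a possibly empty path inside a subtree of mass less than $\sigma$. The shortfall is then at most $\langle G_t,S_t\rangle+\sigma$. Summing and maximizing over $v$ and the sign proves the lemma. ∎

### 6.2 Proof of Theorem 6.1

Randomized smoothing allows an optimizer to take the extra step in Lemma 6.2.

**Smoothing.** Let $s=\sigma\rho/2$. Let $\xi$ have independent coordinates with density $s^{-1}\cos^2(\pi t/(2s))$ on $[-s,s]$, and set $F(x)=\mathbb E\mathcal L(x+\xi)$. Then $\|\xi\|\le\rho/2$ and $F(0)-\inf F\le\Delta+s$.

This density has Fisher information $\pi^2/s^2$. Integration by parts and Cauchy–Schwarz therefore give $|\partial_S^2F|\le\pi\|S\|_\infty\|S\|_2/s$. For a short segment $S$ and any $D>0$,
$$F(x-DS)\le F(x)-D\langle\nabla F(x),S\rangle+\frac{\pi D^2\sqrt B}{2s}.\tag{5}$$

**Estimating the gradient.** Let $G$ be the average of $m$ oracle replies at independent copies of $x+\xi$. Symmetrization gives
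$$\mathbb E\|G-\nabla F(x)\|_{\rm path}\le2\max_{g_1,\ldots,g_m\in\mathcal G}\mathbb E\Big\|\frac1m\sum_i\omega_ig_i\Big\|_{\rm path}.$$
By convexity, the maximum is attained at signed basis vectors. The intersection of a path with $m$ given nodes is determined by its deepest member, so there are at most $m+1$ intersections. The right side is thus at most $2\sqrt{2\log(2m+2)/m}$. We choose $m=O(\varepsilon^{-2}\log(1/\varepsilon))$ so that
$$\mathbb E\|G-\nabla F(x)\|_{\rm path}\le\sigma.\tag{6}$$

**The algorithm.** Choose $N=O(h^{1/3}\varepsilon^{-2}\log(h/\varepsilon))$ with
$$N\ge\sqrt B/\sigma^2,\qquad h/B+\sqrt{2N\log Z}\le\sigma N,$$
and put $D=\rho/(8N)$. Starting at zero, run $J=\lceil4+8\Delta/(\rho\sigma)\rceil$ epochs of $N$ rounds, restarting the learner in each epoch. Round $t$ has three steps.

1. Draw $\tau_t\sim\operatorname{Exp}(1)$ and set $\widetilde W_t=W_{t-1}-\tau_tDX_t$.
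2. Form the estimate $G_t$ of $\nabla F(\widetilde W_t)$.
3. Set $W_t=\widetilde W_t-DS_t$.

Output the mean of the points $\widetilde W_t$ in a uniformly random epoch.

**Analysis.** Integration by parts against the exponential density gives
$$\mathbb E[F(\widetilde W_t)-F(W_{t-1})]=-D\,\mathbb E\langle G_t,X_t\rangle.$$
A short segment is a difference of two paths. Hence (5), (6) and the choice of $N$ give
$$\mathbb E[F(W_t)-F(\widetilde W_t)]\le-D\,\mathbb E\langle G_t,S_t\rangle+3\sigma D.$$

Let $\bar G$ be the mean of the $G_t$ in the output epoch. Summing over all rounds and applying Lemma 6.2 yields
$$\mathbb E\|\bar G\|_{\rm path}\le5\sigma+\frac{\Delta+s}{JDN}\le6\sigma.$$
Let $\bar g$ be the mean of the $\nabla F(\widetilde W_t)$ in that epoch. By (6), $\mathbb E\|\bar g\|_{\rm path}\le7\sigma$. Since $\|\bar g\|_1\le1$, we obtain $\mathbb E\|\bar g\|_\star\le8\sigma$.

By Chebyshev's inequality, the $\tau_t$ of the output epoch sum to at most $2N$, except with probability $1/N\le\sigma$. In that case, its points $\widetilde W_t$ are within $4DN=\rho/2$ of one another. A uniform such point plus an independent $\xi$ is then admissible in Definition 2.2, and its mean gradient is $\bar g$.

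On the exceptional event, the stationarity measure is at most one. The expected measure is therefore at most $9\sigma<\varepsilon$. The algorithm uses $mNJ$ queries, which is the stated bound. ∎

## 7 Conclusion

For sufficiently wide matrices and small $\varepsilon$, smoothed momentum is optimal in every unitarily invariant geometry, up to constants and a polylogarithmic change of accuracy. Exact values and gradients do not improve this rate. In a general geometry, at fixed accuracy and $\Delta=4\rho$, an optimizer can reduce the online horizon to roughly its cube root, and no further.

Several limits remain. Theorem 4.1 does not determine the exact-oracle complexity for square matrices of a fixed size. The powers of $\varepsilon$ in Theorems 5.1 and 6.1 are not claimed to be sharp. The general potential in Lemma 3.2 and the learner in Lemma 6.2 need not be efficiently computable. Finally, Corollary 4.2 concerns the variant analyzed by Li and Tsuchiya, whose normalization and query points differ from those of deployed Muon.
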